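# EXACT CONVERGENCE THRESHOLDS OF THE GENERALIZED CENTRAL PATHS FOR LINEARLY CONSTRAINED CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Liao, Sun, and Zhu proved that the generalized central paths of a linearly constrained convex program with a $C^3$ objective converge when the scaling exponent satisfies $\frac12\le\gamma_2<1$. We extend their theorem in three ways and give matching counterexamples. As in their work, an interior feasible point and an optimal solution are assumed to exist, and the solution set may be unbounded. The paths are generated by a general barrier kernel $\theta$, their case being $\theta''(s)=s^{-2\gamma_2}$. (i) The paths converge for all continuous convex objectives if and only if $s\theta'(s)\to0$ as $s\downarrow0$. (ii) For $\gamma_2=1$, which includes the classical central path in standard form, they converge whenever, for some integer $q$, the objective is $C^q$ and satisfies an error bound of order $q$ on bounded sets. This fails for every $\gamma_2>1$. (iii) They converge for all strictly complementary problems with a $C^3$ objective if and only if $s^2\theta'(s)$ has a finite limit as $s\downarrow0$; for the power kernels this means $\gamma_2\le\frac32$. In each convergence result the limit is an optimal solution of maximal support.

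**Key words.** central path, convex programming, barrier kernel, error bound, strict complementarity

**AMS subject classifications.** 90C25, 90C51, 37N40

## 1. Introduction

We study the problem
$$
\text{(P)}\qquad \min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x_i\ge0,\ i=1,\dots,k,
$$
where $1\le k\le n$, $A\in\mathbb R^{m\times n}$ has rank $m<n$, and $f$ is convex and continuous on the feasible set $\mathcal P^+$. Let $\mathcal P^{++}$ be the set of feasible points with $x_1,\dots,x_k>0$, let $f^*$ be the optimal value, and let $S$ be the solution set. Both $\mathcal P^{++}$ and $S$ are assumed nonempty.

For $k=n$, the logarithmic central path is known to converge under strict complementarity (McLinden [14]), for analytic $f$ (Monteiro and Zhou [15]), and when $\nabla^2f$ has a constant null space (Drummond and Svaiter [8]). Other structural conditions are due to McCormick and Witzgall [13] and Champion [6]. Smoothness alone is not enough: Gilbert, Gonzaga, and Karas [9] constructed oscillating central paths with $C^\infty$ data. Bolte and Pauwels [5] obtained a divergent path for a linear objective and a specially designed barrier. General barriers were studied by Auslender, Cominetti, and Haddou [2] and by Iusem, Svaiter, and da Cruz Neto [11]. The convergence theory in [11] covers, in particular, strictly convex barriers that extend continuously to the boundary.

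Our starting point is the ODE system of Qian, Liao, Sun, and Zhu [16], which we write for a general kernel. A *kernel* is a function $\theta\in C^2(0,\infty)$ with $\theta''>0$ and $\theta'(s)\to-\infty$ as $s\downarrow0$. The system is
$$
\frac{dx}{dt}=-\big[\gamma_1I_n+tDP_{AD}D\nabla^2f(x)\big]^{-1}DP_{AD}D\nabla f(x),\qquad x(t_0)=x^0\in\mathcal P^{++},\tag{1}
$$
where $\gamma_1,t_0>0$ and
$$
h(x)=\sum_{i\le k}\theta(x_i)+\frac12\sum_{i>k}x_i^2,\qquad D=\nabla^2h(x)^{-1/2},\qquad P_{AD}=I_n-DA^T(AD^2A^T)^{-1}AD.
$$
After rescaling $t$, we take $\gamma_1=1$. The *power kernels* are those with $\theta''(s)=s^{-2\gamma_2}$, $\gamma_2\ge\frac12$. The values $\gamma_2=\frac12,1,\frac32$ give the entropy, the logarithmic barrier, and the inverse barrier. The main result of [16] (Theorems 18–20 there) states that, for $f\in C^3$ and $\frac12\le\gamma_2<1$, the solution of (1) converges to an optimal solution of maximal support. Its proof uses a potential function that becomes infinite for boundary solutions when $\theta(0+)=+\infty$.

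System (1) has a variational form that requires no smoothness of $f$. Let $v$ be a subgradient of $f$ at $x^0$ relative to $\mathcal P^+$, with $v=\nabla f(x^0)$ in the differentiable case. Put $\theta(0)=\theta(0+)$ and
$$
p=\nabla h(x^0)+t_0v,\qquad H(x)=h(x)-p^Tx,\qquad x(t)=\operatorname*{argmin}_{x\in\mathcal P^+}\{tf(x)+H(x)\},\quad t\ge t_0.\tag{2}
$$
We call $x(t)$ a *generalized central path*. It is the solution of (1) when $f\in C^2$ (Theorem 3). For $k=n$ and $\theta(s)=-\ln s$, the classical central path, when it exists, is one of these paths.

Two conditions on (P) will be used. In the first, $q\ge1$ is an integer.

- **(G$_q$)** $f\in C^q$, and for each bounded $K\subset\mathcal P^+$ there is $c>0$ with $f(x)-f^*\ge c\operatorname{dist}(x,S)^q$ on $K$.
- **(SC)** There are $x^*\in S$ and $z\in\nabla f(x^*)+\operatorname{range}A^T$ such that $z_i=0$ for $i>k$, while $z_i\ge0$, $z_ix_i^*=0$, and $z_i+x_i^*>0$ for $i\le k$.

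The following table gives necessary and sufficient conditions for all paths of all problems in a class to converge.

| Class of problems | Power kernels | General kernels | Theorems |
|---|---|---|---|
| all problems (P) | $\gamma_2<1$ | $\lim_{s\downarrow0}s\theta'(s)=0$ | 7, 12(i) |
| (G$_q$) for some $q$ | $\gamma_2\le1$ | not determined here | 7, 8, 12(ii) |
| $f\in C^3$ and (SC) | $\gamma_2\le\frac32$ | $\lim_{s\downarrow0}s^2\theta'(s)$ exists in $\mathbb R$ | 9, 12(iii) |

The first row contains the theorem of [16] and admits kernels that are infinite on the boundary. The second gives a convergence theorem for the classical central path that contains both the analytic case and the constant null space case for (P). The third extends McLinden's convergence theorem, for $C^3$ objectives, from the logarithmic barrier up to the inverse barrier, where the limit involves the Hessian of $f$. In all three rows the counterexamples have $C^\infty$ objectives.

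Throughout, $\|\cdot\|$ is the Euclidean norm and $\operatorname{ri}$ denotes relative interior. We write $f\in C^q$ when $f$ is the restriction of a $C^q$ function on a neighborhood of $\mathcal P^+$. The letter $C$ denotes constants independent of $t$, and $x(t)$ is often abbreviated to $x$.

Section 2 establishes the basic properties of the paths, and section 3 locates their cluster points. Section 4 contains the three convergence theorems and section 5 the counterexamples. Section 6 concludes.

## 2. Basic properties of the generalized central paths

The only standing hypothesis is the following.

**Assumption 1.** *The sets $\mathcal P^{++}$ and $S$ are nonempty, $f$ is convex and continuous on $\mathcal P^+$, and $\theta$ is a kernel.*

For $x,x'\in\mathcal P^{++}$ put $B(x',x)=(\nabla h(x')-\nabla h(x))^T(x'-x)\ge0$. Since $h$ is a sum of univariate functions with strictly increasing derivatives,
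$$
B(x',x)\to0\ \text{ with $x$ fixed}\quad\Longrightarrow\quad x'\to x.\tag{3}
$$

**Theorem 2.** *For $t\ge t_0$, the minimizer $x=x(t)$ in (2) exists, is unique, lies in $\mathcal P^{++}$, and satisfies*
$$
t\,(f(x)-f(y))+\nabla H(x)^T(x-y)\le0\qquad\forall y\in\mathcal P^+.\tag{4}
$$
*Moreover, $x(t_0)=x^0$, the path is continuous, and $f(x(t))$ is nonincreasing.*

*Proof.* Let $G=t_0f+H$. By the choice of $v$,
$$
G(x)-G(x^0)\ge h(x)-h(x^0)-\nabla h(x^0)^T(x-x^0)\qquad\forall x\in\mathcal P^+.\tag{5}
$$
The right-hand side is coercive and is positive for $x\ne x^0$. Hence $x(t_0)=x^0$, and the lower semicontinuous function $tf+H=(t-t_0)f+G$ attains its minimum.

Suppose that a minimizer $x$ has $x_i=0$ for some $i\le k$. Then the directional derivative of $H$ at $x$ toward $x^0$ is $-\infty$, while the corresponding difference quotients of $f$ are at most $f(x^0)-f(x)$. This contradicts minimality. Thus the minimizer lies in $\mathcal P^{++}$, it is unique by strict convexity, and (4) is its optimality condition.

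Adding two instances of (4) gives
$$
B(x(t'),x(t))\le(t'-t)\big(f(x(t))-f(x(t'))\big).
$$
So $f(x(t))$ is nonincreasing, and the right-hand side is at most $|t'-t|(f(x^0)-f^*)$. Continuity follows from (3). □

**Theorem 3.** *If $f$ is $C^2$ on a neighborhood of $\mathcal P^{++}$, then (1) has a unique solution on $[t_0,+\infty)$, namely the path (2).*

*Proof.* Let the columns of $Z$ be a basis of $\ker A$. Since $P_{AD}$ is the orthogonal projector onto the range of $D^{-1}Z$,
$$
M:=DP_{AD}D=Z(Z^T\nabla^2h\,Z)^{-1}Z^T.
$$
On $\mathcal P^{++}$ we have
$$
\det(I_n+tM\nabla^2f)=\det\big(Z^T(\nabla^2h+t\nabla^2f)Z\big)\big/\det(Z^T\nabla^2h\,Z)>0.
$$
The equation in (1) reads $\dot x=-M(\nabla f+t\nabla^2f\,\dot x)$, which is equivalent to
$$
A\dot x=0,\qquad \frac{d}{dt}\,Z^T\big(t\nabla f(x)+\nabla H(x)\big)=0.
$$
In view of the initial condition, a $C^1$ curve therefore solves (1) if and only if it lies in $\mathcal P^{++}$ and satisfies $Z^T(t\nabla f(x)+\nabla H(x))=0$. These conditions characterize the path (2), which is $C^1$ by the implicit function theorem. □

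## 3. Optimality and support of the cluster points

Let $\Omega$ be the set of cluster points of $x(t)$ as $t\to+\infty$.

**Theorem 4.** *We have $f(x(t))\to f^*$, and hence $\Omega\subset S$.*

*Proof.* For $y\in\mathcal P^{++}$, (2) and (5) give
$$
(t-t_0)(f(x(t))-f(y))\le G(y)-G(x(t))\le G(y)-G(x^0).
$$
Thus $\limsup f(x(t))\le f(y)$. The claim follows because $\mathcal P^{++}$ is dense in $\mathcal P^+$. □

Write $h(x)=\sum_ih_i(x_i)$, and define
$$
N=\{i\le k:\ a_i=0\ \ \forall a\in S\},\qquad S^\circ=\{a\in S:\ a_i>0\ \ \forall i\le k,\ i\notin N\},
$$
$$
g(x)=\sum_{i\notin N}\big(h_i(x_i)-p_ix_i\big),\qquad \Delta_i(x,y)=\big(h_i'(x_i)-h_i'(x_i^0)\big)(x_i-y_i).
$$
The convex set $S^\circ$ consists of the optimal solutions of maximal support, and it contains $\operatorname{ri}S$. The function $g$ is strictly convex on $S^\circ$. Note that $\Delta_i(x,y)\ge0$ unless $x_i$ lies between $y_i$ and $x_i^0$.

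**Lemma 5.** (i) *For $x=x(t)$ and all $y\in\mathcal P^+$,*
$$
t\,(f(x)-f(y))+\sum_{i=1}^n\Delta_i(x,y)\le t_0v^T(x^0-y).\tag{6}
$$
(ii) *Let $y(t)\in\mathcal P^+$ converge to a point of $S^\circ$. Then $\sum_{i\notin N}\Delta_i(x(t),y(t))$ is bounded below for large $t$. If it is also bounded above for large $t$, then the path is bounded and $\Omega\subset S^\circ$.*

*Proof.* (i) Substitute $\nabla H(x)=\nabla h(x)-\nabla h(x^0)-t_0v$ in (4), and use $v^T(x-x^0)\le f(x)-f(x^0)\le0$.

(ii) Let $i\notin N$. For large $t$, both $y_i(t)$ and $x_i^0$ lie in a fixed compact interval $J_i$ on which $h_i'$ is finite. The term $\Delta_i$ is bounded when $x_i\in J_i$ and nonnegative otherwise. Uniformly in $y_i\in J_i$, it tends to $+\infty$ as $|x_i|\to\infty$ and, if $i\le k$, as $x_i\downarrow0$. This proves the lower bound. It also shows that an upper bound keeps the coordinates outside $N$ bounded, and keeps those among them with $i\le k$ away from zero.

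It remains to bound $x_N(t)$. If it were unbounded, then $x(t)/\|x(t)\|$ would have a cluster point $d$, along a sequence with $\|x(t)\|\to\infty$, such that $d_N\ne0$. This $d$ is a recession direction of the closed convex set $\{x\in\mathcal P^+:f(x)\le f(x^0)\}$. For $a\in S$, the convex function $f$ is then bounded above on $a+\mathbb R_+d$, hence nonincreasing along this ray. So $a+d\in S$, which contradicts the definition of $N$. Theorem 4 now gives $\Omega\subset S^\circ$. □

**Lemma 6.** *If $s\theta'(s)$ is bounded near $0$, then $x(t)$ and $t(f(x(t))-f^*)$ are bounded, and $\Omega\subset S^\circ$.*

*Proof.* Fix $y\in S^\circ$. For $i\in N$, the term $\Delta_i(x,y)=x_i(\theta'(x_i)-\theta'(x_i^0))$ is bounded below. Since $f(x)\ge f(y)$, all three claims follow from Lemma 5. □

## 4. Convergence of the generalized central paths

We begin with the kernels for which no condition on the problem is needed.

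**Theorem 7.** *Suppose that $s\theta'(s)\to0$ as $s\downarrow0$. Then $x(t)$ converges to the unique minimizer of $g$ on $S^\circ$, and $f(x(t))-f^*=o(1/t)$.*

*Proof.* By Lemma 6 the path is bounded and $\Omega\subset S^\circ$, so $x_N(t)\to0$. For $y\in S$, inequality (4) gives
$$
t(f(x)-f^*)+\nabla g(x)^T(x-y)\le-\sum_{i\in N}x_i\big(\theta'(x_i)-p_i\big)\longrightarrow0.
$$
Hence each $a\in\Omega$ satisfies $\nabla g(a)^T(a-y)\le0$ for all $y\in S$, and so minimizes $g$ on $S^\circ$. Such a point is unique. Taking $y=a$ gives the rate. □

For instance, Theorem 7 applies to $\theta(s)=(\ln(1+1/s))^\beta$ with $0<\beta<1$, for which $\theta(0+)=+\infty$.

We turn to the logarithmic kernel. Tame geometry has been applied to central paths with algebraic or analytic data in [7, 10]. Under (G$_q$), neither $f$ nor the path need be tame. We therefore apply tameness only to Taylor polynomials of $f$ at fixed optimal solutions, and use convexity to combine the resulting pointwise information. Two published facts are needed.

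- **(F1)** A real function on a half-line that is definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$ has a limit in $[-\infty,+\infty]$ at $+\infty$. This follows from Wilkie's theorem that this structure is o-minimal [19] and from the monotonicity theorem [18, Chapter 3].
- **(F2)** If a sequence of finite convex functions on a relatively open convex set converges pointwise to a finite function, then it converges uniformly on compact subsets [17, Theorem 10.8].

**Theorem 8.** *Let $\theta(s)=-\ln s$, and suppose that (G$_q$) holds for some $q$. Then $x(t)$ converges to a point of $S^\circ$.*

*Proof.* By Lemma 6 the path is bounded and $\Omega\subset S^\circ$, so it suffices to show that $\Omega$ has only one point. Let $\pi(t)$ be the projection of $x(t)$ onto $S$. By Lemma 6 and (G$_q$), there is $R>0$ with
$$
\|x(t)-\pi(t)\|\le r(t):=Rt^{-1/q}.
$$
Put $\Psi_t=t(f-f^*)+H$ and $\nu_t=\Psi_t(x(t))$. For $a\in S$ define
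$$
\psi_t(a)=\min\{\Psi_t(x):\ x\in\mathcal P^{++},\ \|x-a\|\le r(t)\}.\tag{7}
$$
The minimum is attained because $H$ is lower semicontinuous and equals $+\infty$ on $\mathcal P^+\setminus\mathcal P^{++}$. The constraints in (7) are jointly convex in $(x,a)$, so $\psi_t$ is finite and convex on $S$. Also,
$$
\psi_t(a)\ge\nu_t=\psi_t(\pi(t))\qquad\forall a\in S.
$$

*Step 1. For each $a\in\operatorname{ri}S$, the difference $\psi_t(a)-\nu_t$ is bounded.* Since $\pi(t)$ is bounded, there is $\lambda\in(0,1)$ such that
$$
y(t)=a+\tfrac{\lambda}{1-\lambda}(a-\pi(t))\in S\qquad\forall t\ge t_0.
$$
The point $\tilde x=\lambda x(t)+(1-\lambda)y(t)$ lies in $\mathcal P^{++}$, and $\tilde x-a=\lambda(x(t)-\pi(t))$. Thus it is feasible in (7). By convexity, $f(\tilde x)\le f(x(t))$. We also have $\tilde x_i\ge\lambda x_i(t)$ for $i\le k$, and the linear and quadratic terms of $H$ are bounded at both points. Therefore
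$$
\psi_t(a)\le\Psi_t(\tilde x)\le\nu_t+k\ln(1/\lambda)+C.
$$

*Step 2. For $a,a'\in\operatorname{ri}S$, the difference $\psi_t(a)-\psi_t(a')$ has a finite limit.* Let $\hat\psi_t(a)$ be the value of (7) with $f$ replaced by its Taylor polynomial of degree $q$ at $a$. Then
$$
|\psi_t(a)-\hat\psi_t(a)|\le t\cdot o(r(t)^q)=o(1).
$$
For fixed $a$, the function $t\mapsto\hat\psi_t(a)$ is the infimum of a polynomial in $(t,x)$ minus $\sum_{i\le k}\ln x_i$ over a semialgebraic family of sets. It is therefore definable in the sense of (F1), and so is $t\mapsto\hat\psi_t(a)-\hat\psi_t(a')$. Hence the limit exists, and it is finite by Step 1.

Fix $\bar a\in\operatorname{ri}S$ and a constant $C_0$ with $\psi_t(\bar a)\le\nu_t+C_0$ for all $t$. Define
$$
V(a)=\lim_{t\to\infty}\big(\psi_t(a)-\psi_t(\bar a)\big),\qquad a\in\operatorname{ri}S.
$$
By (F2), along every sequence $t_j\to\infty$ the convergence is uniform on compact subsets of $\operatorname{ri}S$.

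*Step 3. The cluster point is unique.* Let $a\in\Omega$, and choose $t_j\to\infty$ with $\pi(t_j)\to a$. For $\lambda\in(0,1)$ put $a_\lambda=(1-\lambda)a+\lambda\bar a\in\operatorname{ri}S$. For every $y\in\operatorname{ri}S$, convexity gives
$$
\psi_t\big((1-\lambda)\pi(t)+\lambda\bar a\big)\le\nu_t+\lambda C_0\le\psi_t(y)+\lambda C_0.
$$
Subtracting $\psi_t(\bar a)$ and passing to the limit along $t_j$, we obtain
$$
V(a_\lambda)\le V(y)+\lambda C_0.\tag{8}
$$

Let $a'\in\Omega$, define $a'_\lambda$ in the same way, and take $y=(a_\lambda+a'_\lambda)/2$. There is $\sigma>0$, independent of $\lambda$, such that $\nabla^2H\succeq\sigma I_n$ at all points of $\mathcal P^{++}$ within distance $1$ of the convex hull of $\{a,a',\bar a\}$. Let $\xi$ and $\xi'$ attain (7) for $a_\lambda$ and $a'_\lambda$. Their midpoint is feasible in (7) for $y$. Thus, for large $t$,
$$
\psi_t(y)\le\tfrac12\psi_t(a_\lambda)+\tfrac12\psi_t(a'_\lambda)-\tfrac\sigma8\|\xi-\xi'\|^2.
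$$
As $t\to\infty$, we have $\xi\to a_\lambda$ and $\xi'\to a'_\lambda$. Using (8) for both $a$ and $a'$, we get
$$
\tfrac\sigma8(1-\lambda)^2\|a-a'\|^2\le\tfrac12V(a_\lambda)+\tfrac12V(a'_\lambda)-V(y)\le\lambda C_0.
$$
Letting $\lambda\downarrow0$ gives $a=a'$. □

Two classical sufficient conditions are special cases of Theorem 8. If $f$ is analytic near $\mathcal P^+$, then (G$_q$) holds for some $q$ by the Łojasiewicz inequality [4, Theorem 6.4]. Suppose instead that $f\in C^2$ has a positive semidefinite Hessian with constant null space $W$, and let $x^*\in S$. On each bounded subset of $\mathcal P^+$ there is $c>0$ with
$$
f(x)-f^*\ge\nabla f(x^*)^T(x-x^*)+c\operatorname{dist}(x-x^*,W)^2.
$$
Both terms on the right are nonnegative, and $S$ is the polyhedron of feasible points where both vanish. Hoffman's error bound for linear systems then gives (G$_2$).

Strict complementarity allows steeper kernels. The next proof is a selection argument of the kind studied by Attouch [1]. Its use of third derivatives to control a partial minimum is related to Kiselman's work on shadows of convex bodies [12].

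**Theorem 9.** *Suppose that $f\in C^3$, that (SC) holds, and that $\chi(s):=-s^2\theta'(s)$ tends to a finite limit $\chi_0$ as $s\downarrow0$. Let $L=\{d_N:Ad=0\}$. If $\chi_0=0$, put $\bar u=0$. Otherwise let $\bar u$ minimize $\sum_{i\in N}(z_iu_i+\chi_0/u_i)$ over $\{u\in L:u>0\}$. Then $x(t)$ converges to the unique minimizer of $g+\varphi$ on $S^\circ$, where*
$$
\varphi(a)=\min\big\{\tfrac12d^T\nabla^2f(a)d:\ Ad=0,\ d_N=\bar u\big\}.
$$

*Proof.* Put $F(x)=f(x)-f^*-\nabla f(x^*)^T(x-x^*)$. On $\mathcal P^+$, the function $F$ is convex and nonnegative, and
$$
f(x)-f^*=z^Tx+F(x).\tag{9}
$$
Both terms on the right vanish on $S$. Hence $N=\{i:z_i>0\}$ and $x^*\in S^\circ$. We also claim that
$$
\nabla F(a)^Td=0\qquad\forall a\in S,\ d\in\ker A.\tag{10}
$$
Indeed, $a$ minimizes $F$ on $\mathcal P^+$, so the affine function $\ell(x)=\nabla F(a)^T(x-a)$ satisfies $0\le\ell\le F$ there. Since $F(x)=o(\|x-x^*\|)$, it vanishes on $\mathcal P^+$. This gives (10) because $\mathcal P^{++}\ne\emptyset$.

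Let $T=\{d\in\ker A:d_N=0\}$. For $a\in S^\circ$, the matrix $\nabla^2f(a)$ is positive semidefinite on $\ker A$. So its quadratic form attains a minimum on $\{d\in\ker A:d_N=u\}$ for each $u\in L$. Choosing minimizers for a basis of $L$ and extending linearly gives a linear map $E_a:L\to\ker A$ with
$$
(E_au)_N=u,\qquad d^T\nabla^2f(a)E_au=0\quad\forall u\in L,\ d\in T.\tag{11}
$$
By (11), $E_au$ is a minimizer for every $u\in L$. Since $x_N(t)\in L$, we can define
$$
y^a(t)=a+E_ax_N(t),\qquad \varepsilon=t^{-1/2},\qquad u(t)=x_N(t)/\varepsilon.
$$

*Step 1. The curves $u(t)$ and $x(t)$ are bounded, and $\Omega\subset S^\circ$.* For $t\ge\max\{1,t_0\}$, apply (6) with $y=x^*+\varepsilon(x^0-x^*)$. By convexity, $t(f(y)-f^*)\le C/\varepsilon$. For $i\in N$, the term $\Delta_i$ is nonnegative unless $\varepsilon x_i^0\le x_i\le x_i^0$. In that case
$$
|\Delta_i|\le x_i|\theta'(x_i)-\theta'(x_i^0)|\le C/x_i\le C/\varepsilon.
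$$
The sum of the other terms $\Delta_i$ is bounded below by Lemma 5(ii). With (9) we obtain $tz^Tx\le C/\varepsilon$ for large $t$. Thus $u(t)$ is bounded.

It follows that, for each $a\in S^\circ$, we have $y^a(t)\to a$ and $y^a(t)\in\mathcal P^{++}$ for large $t$. By (10), $tF(y^a(t))\le C$. Now apply (6) with $y=y^a(t)$. Here $y_N=x_N$, so the terms with $i\in N$ vanish, and
$$
t(f(x)-f(y))=t(F(x)-F(y))\ge-C.
$$
Lemma 5(ii) completes the step.

*Step 2. We have $u(t)\to\bar u$.* There is nothing to prove if $N=\emptyset$. For $i\in N$, put $\zeta_i(t)=-\theta'(x_i(t))/t$. These numbers are positive for large $t$, and $\zeta_iu_i^2=\chi(x_i)\to\chi_0$.

For $d\in\ker A$, divide the identity $(t\nabla f(x)+\nabla H(x))^Td=0$ by $t$. By Step 1 and (10), $\nabla g(x)$ is bounded and $\nabla F(x)^Td\to0$. Hence
$$
(z_N-\zeta(t))^Td_N\to0.
$$
The choice $d=x^0-x^*$ has $d_N>0$, so $\zeta(t)$ is bounded. Every cluster point $(u,\zeta)$ of $(u(t),\zeta(t))$ therefore satisfies
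$$
u\in L,\qquad u\ge0,\qquad z_N-\zeta\perp L,\qquad \zeta_iu_i^2=\chi_0\quad(i\in N).
$$
If $\chi_0=0$, then $z_N^Tu=\zeta^Tu=0$, so $u=0$. If $\chi_0>0$, these are the optimality conditions of the strictly convex problem that defines $\bar u$. In both cases $\bar u$ exists and $u=\bar u$.

*Step 3. Identification of the limit.* Fix $a\in S^\circ$. Taylor's formula, (10), (11), and Step 2 give
$$
tF(y^a(t))\to\varphi(a),\qquad |t\nabla F(y^a(t))^Td|\le Ct\|x_N(t)\|^2\|d\|\le C\|d\|\quad\forall d\in T.\tag{12}
$$
The second estimate is where $f\in C^3$ is used.

Suppose that $t_j\to\infty$ and that $\xi^j\in\mathcal P^+$ satisfy $\xi^j_N=x_N(t_j)$ and $\xi^j\to a$. Then $\xi^j-y^a(t_j)$ lies in $T$ and tends to zero. The gradient inequality for $F$ at $y^a(t_j)$ and (12) yield
$$
\liminf_j\,t_jF(\xi^j)\ge\varphi(a).\tag{13}
$$
Let $a,a'\in S^\circ$. Apply (13) at $(a+a')/2$ to the midpoints of $y^a(t_j)$ and $y^{a'}(t_j)$. By (12) and the convexity of $F$,
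$$
\varphi\big((a+a')/2\big)\le\tfrac12\varphi(a)+\tfrac12\varphi(a').
$$
Since $g$ is strictly convex on $S^\circ$, the function $g+\varphi$ has at most one minimizer there.

Finally, let $x(t_j)\to a\in\Omega$, and let $a'\in S^\circ$ be arbitrary. The points $x(t)$ and $y^{a'}(t)$ agree on $N$, so (2) and (9) give
$$
tF(x(t))+g(x(t))\le tF(y^{a'}(t))+g(y^{a'}(t)).
$$
By (12) and (13), $\varphi(a)+g(a)\le\varphi(a')+g(a')$. Every cluster point of the bounded path is therefore the unique minimizer of $g+\varphi$ on $S^\circ$. □

For the power kernels, $\chi_0=0$ when $\gamma_2<\frac32$, and then $\varphi=0$. At $\gamma_2=\frac32$ we have $\chi_0=\frac12$.

## 5. Divergent generalized central paths

The examples below use the zigzag geometry of [9]. Their smooth objectives are built by summing functions of half-spaces, as in Azagra and Ferrera [3].

Each example is posed on a cube, written in the form (P) with $k=n$ through constraints $\xi_i+\xi_i'=2$ and $\xi_i,\xi_i'\ge0$. We use the $\xi_i$ as coordinates. Some of them are denoted by $y$ or $y_i$ and range over $[0,2]$. The others are shifted to $w_i=\xi_i-1\in[-1,1]$. In these coordinates the partial derivatives of $h$ are $\omega(y_i)$ and $\omega(1+w_i)$, where
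$$
\omega(s)=\theta'(s)-\theta'(2-s).
$$
The function $\omega$ is strictly increasing, it satisfies $\omega(1-s)=-\omega(1+s)$, and $\omega(s)=\theta'(s)+O(1)$ as $s\downarrow0$.

In this section, the *path of $f$* is the minimizer $x(t)$ of $tf+h$ on the cube, for $t\ge1$. It is the generalized central path with $t_0=1$ and $x^0=x(1)$, because the corresponding vector $p$ lies in $\operatorname{range}A^T$.

Let $\rho(s)=\int_0^se^{-1/\tau}d\tau$ for $s>0$, and $\rho(s)=0$ otherwise. This function is convex and $C^\infty$. Given affine functions $\ell_1,\ell_2,\dots$, choose $\bar\mu_j>0$ so that $\bar\mu_j\,\rho\circ\ell_j$ and its derivatives of order at most $j$ are bounded by $2^{-j}$ within distance $1$ of the cube. For every sequence $\mu$ with $0\le\mu_j\le\bar\mu_j$, the function
$$
c_\mu=\sum_{j\ge1}\mu_j\,\rho\circ\ell_j
$$
is convex and $C^\infty$, with values in $[0,1]$. We say that $\mu$ has *length $j$* if exactly its first $j$ entries are positive.

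**Lemma 10.** *Let $f_\mu(x)=\Lambda(x,c_\mu(x))$, where $\Lambda$ is continuous on the product of the cube and $[0,1]$, and every $f_\mu$ is convex and $C^\infty$. Suppose that there is $\delta>0$ such that, for every $j$ and every $\mu$ of length $j$, the path of $f_\mu$ satisfies $w_1(t)\to(-1)^j\delta$. Then the path of some $f_\mu$ diverges.*

*Proof.* If $x$ and $\tilde x$ are the points at time $t$ on the paths of $f$ and $\tilde f$, then (4) gives $B(\tilde x,x)\le2t\max|f-\tilde f|$. By (3), for fixed $t$ the point $x(t)$ depends continuously on $c_\mu$ in the uniform norm.

Set $\mu_1=\bar\mu_1$. Given positive $\mu_1,\dots,\mu_j$, choose $t_j\ge j$ such that $(-1)^jw_1(t_j)>\delta/2$ for the corresponding sequence of length $j$. Choose $\eta_j>0$ so that this inequality persists when $c_\mu$ changes by at most $\eta_j$ within the family. Then choose $\mu_{j+1}\in(0,\bar\mu_{j+1}]$ with
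$$
\mu_{j+1}\max(\rho\circ\ell_{j+1})\le2^{-j-1}\min_{i\le j}\eta_i,
$$
where the maximum is over the cube. For the resulting infinite sequence, $(-1)^jw_1(t_j)>\delta/2$ for all $j$. □

**Lemma 11.** *Let $\ell_j(w)=w_2-4^{-j}(2+(-1)^jw_1)$ on $[-1,1]^2$, and let $\mu$ have length $j$. Put $g_0(w)=\sum_{i=1}^2[\theta(1+w_i)+\theta(1-w_i)]$. Suppose that $w(t)\in(-1,1)^2$ satisfies*
$$
\lambda_1(t)\nabla c_\mu(w)-\lambda_2(t)(0,1)^T+\nabla g_0(w)=0,\tag{14}
$$
*where $\lambda_2\to+\infty$ and $\lambda_1/\lambda_2\to+\infty$. Then $w_1(t)\to(-1)^j$.*

*Proof.* The sets $K_i=\{w\in[-1,1]^2:\ell_i(w)\le0\}$ decrease with $i$, so $K_j$ is the zero set of $c_\mu$. By (14), $w(t)$ minimizes $\lambda_1c_\mu(w)-\lambda_2w_2+g_0(w)$. Since $g_0\ge g_0(0)$, every $w'\in K_j\cap(-1,1)^2$ satisfies
$$
\lambda_1c_\mu(w(t))+\lambda_2(w_2'-w_2(t))\le g_0(w')-g_0(0).
$$
Dividing by $\lambda_1$ shows that the cluster points of $w(t)$ lie in $K_j$. Dividing by $\lambda_2$ shows that they maximize $w_2$ on $K_j$. The only maximizer is $((-1)^j,\,3\cdot4^{-j})$. □

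**Theorem 12.** *In each of the following cases there is a problem (P) with $k=n$, a compact feasible set, and $f\in C^\infty$ that has a divergent generalized central path.*

(i) *The product $s\theta'(s)$ does not tend to $0$ as $s\downarrow0$.*

(ii) *The kernel is a power kernel with $\gamma_2>1$. Here the problem can be chosen to satisfy (G$_3$).*

(iii) *The product $s^2\theta'(s)$ has no finite limit as $s\downarrow0$. Here the problem can be chosen to satisfy (SC).*

*Proof.* (i) There are $\kappa>0$ and $s_j\in(0,1)$ with $s_{j+1}\le s_j/2$ and $-s_j\omega(s_j)\ge\kappa$. Choose $\delta\in(0,1)$ with $2\delta\,\omega(1+\delta)\le\kappa/2$. In the coordinates $x=(w_1,y)$, put
$$
a^j=((-1)^j\delta,\,s_j),\qquad \ell_j(x)=\nabla h(a^j)^T(a^j-x),\qquad f_\mu=c_\mu.
$$
For $i<j$,
$$
\ell_i(a^j)\le2\delta\,\omega(1+\delta)+\omega(s_i)(s_i-s_j)\le0.
$$
Let $\mu$ have length $j$. Then $f_\mu(a^j)=0$, so $\limsup\ell_j(x(t))\le0$ by Theorem 4. Inequality (4) gives $\nabla h(x(t))^T(x(t)-a^j)\le0$, that is, $B(x(t),a^j)\le\ell_j(x(t))$. Hence $x(t)\to a^j$ by (3), and Lemma 10 applies.

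(ii) Take the functions $\ell_j$ of Lemma 11, and put
$$
f_\mu(w,y)=\frac{y_1^2}{2-c_\mu(w)}+\frac{y_2^3}{(2+w_2)^2}.
$$
The functions $y^2/r$ and $y^3/r^2$ are convex on $\{y\ge0,\ r>0\}$ and nonincreasing in $r$. Since $2-c_\mu$ is concave, $f_\mu$ is convex. Its solution set is $\{y_1=y_2=0\}$, and the bound $f_\mu\ge y_1^2/2+y_2^3/9$ gives (G$_3$).

Let $\alpha=2\gamma_2-1>1$, and write $\asymp$ for equality up to factors bounded above and away from zero for large $t$. Along the path, $y_1,y_2\to0$. Stationarity in $y_1$ and $y_2$ gives $ty_1\asymp y_1^{-\alpha}$ and $ty_2^2\asymp y_2^{-\alpha}$. Stationarity in $w$ is (14) with
$$
\lambda_1=\frac{ty_1^2}{(2-c_\mu(w))^2}\asymp t^{\frac{\alpha-1}{\alpha+1}},\qquad
\lambda_2=\frac{2ty_2^3}{(2+w_2)^3}\asymp t^{\frac{\alpha-1}{\alpha+2}}.
$$
Lemmas 11 and 10 apply.

(iii) With the same $\ell_j$, put
$$
f_\mu(w,y)=y+c_\mu(w)+\frac{y^2}{2+w_2}.
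$$
This function is convex. At the optimal solution $w=0$, $y=0$, the only active inequality is $y\ge0$, and its multiplier is $1$. So (SC) holds.

Along the path, $y\to0$ and $t(1+2y/(2+w_2))=-\omega(y)$. With $\chi(s)=-s^2\theta'(s)$, this gives
$$
ty^2=(1+o(1))\,\chi(y).\tag{15}
$$
Stationarity in $w$ is (14) with $\lambda_1=t$ and $\lambda_2=ty^2/(2+w_2)^2$. If $\chi(s)\to+\infty$, then Lemmas 11 and 10 apply.

Otherwise $\chi$ has no limit in $[0,+\infty]$, and we take $\mu=0$. Then $ty^2=(2+w_2)^2\,\omega(1+w_2)$. If $w_2(t)$ converged, then $ty^2$ would have a limit in $[0,+\infty]$. Since $y(t)$ is positive, continuous, and tends to $0$, (15) would give $\chi$ a limit as well. This is a contradiction. □

The last result shows that the smoothness assumptions in Theorems 8 and 9 cannot be dropped. In Theorem 8, the order of smoothness cannot be lowered by one.

**Theorem 13.** (i) *Let $\theta(s)=-\ln s$ and $q\ge2$. There is a problem with a divergent path whose objective satisfies the inequality in (G$_q$) and is $C^{q-1}$, with Lipschitz derivatives of order $q-1$.*

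(ii) *For the power kernel with $\gamma_2=\frac32$, there is a problem with a divergent path that satisfies (SC) and whose objective has a Lipschitz gradient.*

*Proof.* (i) On $[-1,1]\times[0,2]$, let
$$
f_q(w,y)=|y|^q\big(4+w^2+\delta w\sin\ln|y|\big),\qquad f_q(w,0)=0,
$$
where $\delta>0$ is small. This function has the stated smoothness and growth. For $y>0$ we have $\partial_w^2f_q=2y^q$ and
$$
y^{2-2q}\det\nabla^2f_q=2q\big[4(q-1)-(q+1)w^2\big]+O(\delta)>0.
$$
Hence $f_q$ is convex. Along its path, $y\to0$ and
$$
ty^q\big(q(4+w^2)+O(\delta)\big)=-y\,\omega(y)\to1.
$$
So $ty^q$ stays between two positive constants for large $t$. Stationarity in $w$ reads
$$
ty^q(2w+\delta\sin\ln y)+\omega(1+w)=0.\tag{16}
$$
There are arbitrarily large times at which $\sin\ln y=0$, and at these times (16) forces $w=0$. There are also arbitrarily large times at which $\sin\ln y=1$, and along them (16) excludes $w\to0$. Thus the path diverges.

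(ii) Take $f=y+f_2$, which satisfies (SC) at $w=y=0$. Stationarity in $y$ gives $ty^2\to\frac12$, and (16) holds with $q=2$. The argument in (i) applies. □

## 6. Concluding remarks

The restriction $\gamma_2<1$ in [16] is necessary when nothing beyond smoothness is assumed, and its exact form for general kernels is $s\theta'(s)\to0$. An error bound with matching smoothness adds precisely the logarithmic case $\gamma_2=1$. Strict complementarity with a $C^3$ objective adds precisely the interval $1\le\gamma_2\le\frac32$.

Two questions are not settled here. One is to characterize the general kernels whose paths converge under (G$_q$). The other is to find the least smoothness under which Theorem 9 holds for the inverse barrier.
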